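# Optimal inference strategies for single-electron sensors and their implications for the Markov approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Fisher information $N$ binary sensors can acquire about a static signal in a time $t$ when no rate equation is assumed. Each sensor is a spinless level, tunnel coupled at rate $\Gamma$ to its own noninteracting wide-band lead, and the signal shifts the chemical potential of the leads. The sensors start uncorrelated with the leads and may be controlled arbitrarily with the help of a noiseless quantum memory. In units $\hbar=k_{\rm B}T=1$, and for $N\Gamma\le1\le t$, the optimum is $\min\{Nt,\ \kappa+\kappa^2/\ln^2(2+\kappa)\}$ up to universal constant factors, where $\kappa=N\Gamma t$. We also find the exact prefactor in each of the three asymptotic regimes. In both regimes with $\kappa\to\infty$, coherent time averaging is optimal. At long times it extracts Fisher information at the rate $k_{\rm B}T/h$ per sensor, however weak the coupling. The rate equation therefore misses a factor of order $k_{\rm B}T/\hbar\Gamma$, whereas the further step to the linear noise approximation costs at most a factor of two.

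## I. Introduction

Berg and Purcell estimated the accuracy of a receptor that is read out by time averaging [1]. Maximum likelihood estimation from the whole sequence of binding events halves their variance [2]. Hartich and Seifert traced this factor to the way in which the signal is shared between the forward and the backward rate [3]. For a binary sensor whose two rates respond in opposite directions, they showed that time averaging loses at most half a bit, and that the linear noise approximation loses the same amount. An approximation can thus describe the dynamics well and still misjudge the information (see also [4]).

In this line of work the jump trajectory serves as the complete record. The rate equation that generates it, however, is itself an approximation. For the single-electron sensor proposed in [3], the underlying quantum dynamics is known. We can therefore ask what the optimal strategy really is, and how much information has been lost by the time one writes down transition rates.

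Optimal quantum sensing is well understood for Markovian dynamics [5,6]. Sekatski and Perarnau-Llobet showed that, for a broad class of thermal master equations, the Fisher information about a reservoir grows at most linearly in time [7]. They proved that counting jumps with rapid resets is optimal if the Lamb shift does not depend on the signal. They also identified the Lamb shift as an additional resource and asked which reservoirs could permit quadratic growth. Beyond the Markov approximation, particular protocols have been analyzed for the resonant level [8], for dephasing impurities [9], and for current measurements [10]. The Fisher information rate of the occupation numbers in an open channel appears in [11], and general upper bounds for correlated noise in [12]. These works do not determine the optimum over all strategies for a sensor behind a tunnel contact.

Here we obtain this optimum for noninteracting wide-band leads and a noiseless memory, provided the total linewidth is at most $k_{\rm B}T$ and the measurement lasts at least $\hbar/k_{\rm B}T$. As the measurement gets longer, the information first follows the rate equation. It then grows quadratically up to a squared logarithm, and finally reaches a rate that does not depend on the coupling. In the last two regimes the classical ranking is reversed: time averaging beats the counting of jumps. The main technical step is an upper bound that holds for every control protocol without any Markov or secular approximation.

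Section II introduces the model, Sec. III states the results, and Sec. IV compares them with the rate equation. Section V gives an outlook. The upper bounds are proved in Appendices A and B, and the lower bounds in Appendices C and D.

## II. Model

We set $\hbar=k_{\rm B}T=1$ and write $\hat\varphi(\omega)=\int e^{i\omega s}\varphi(s)\,ds$. Functions of $\omega$ act on $L^2(\mathbb R)$ as Fourier multipliers. We will need

$$
f(\omega)=\frac1{1+e^\omega},\qquad v=f(1-f)=-f',\qquad q(r)=\frac{r}{2\sinh \pi r},
\tag{1}
$$

which satisfy $\hat q=v$ and $\int v\,d\omega=1$.

Lead $i=1,\dots,N$ is a fermionic field $b_i(s)$, labeled by the time $s$ of arrival at the contact. We write $b_i^\dagger(\varphi)=\int\varphi(s)b_i^\dagger(s)\,ds$. The leads are independent and in the thermal Gaussian state

$$
\langle b_i^\dagger(\varphi)b_j(\psi)\rangle_x=\delta_{ij}\langle\psi,f(\omega-x)\varphi\rangle ,
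\tag{2}
$$

where $x$ is the signal. Averages without a subscript, and all derivatives $\partial_x$, are taken at $x=0$.

The *device* consists of $N$ levels $d_i$ and an arbitrary quantum memory, which may contain further fermionic modes. Only $d_i$ is coupled to lead $i$. The contacts are opened at time zero. Without control, the exact wide-band dynamics is [8,13]

$$
d_i^0(s)=e^{-\Gamma s/2}d_i+\sqrt\Gamma\int_0^s e^{-\Gamma(s-u)/2}\,b_i(u)\,du .
\tag{3}
$$

A device operator $O$ is a polynomial in the $d_i,d_i^\dagger$ with coefficients acting on the memory. Replacing $d_i$ by $d_i^0(s)$ defines $O^0(s)$.

A *strategy* consists of an initial device state, uncorrelated with the leads, and a bounded, piecewise continuous device Hamiltonian $H(s)$. Both are even under fermion parity and independent of $x$. The Heisenberg operators are

$$
O(s)=V(s)^\dagger O^0(s)V(s),\qquad i\dot V=H^0(s)V,\qquad V(0)=1 .
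\tag{4}
$$

We put no limit on $\|H\|$ or on the size of the memory. Arbitrarily fast measurements, feedback, resets and error correction are therefore included.

The Fisher information of the final device state is [14]

$$
\mathcal F=\sup_X\frac{(\partial_x\langle X(t)\rangle_x)^2}{\operatorname{Var}X(t)},
\tag{5}
$$

where $X$ runs over the bounded even observables of the device. We denote the supremum of $\mathcal F$ over all strategies by $\mathcal F^*$.

Let $Y=\sum_id_i^\dagger d_i$ be the total occupation. For $H=\varepsilon Y$, the Markov approximation gives the rates

$$
w_{01}=\Gamma f(\varepsilon-x),\qquad w_{10}=\Gamma[1-f(\varepsilon-x)] .
\tag{6}
$$

These are the fermionic rates of [3], with asymmetry parameter $\alpha=f(\varepsilon)$.

We speak of *coherent time averaging* if $H=\hat\varepsilon\,Y$, where $\hat\varepsilon$ is a fixed Hermitian operator of a finite-dimensional pointer in the memory. The phase conjugate to $\hat\varepsilon$ then accumulates $\int_0^tY(s)\,ds$. The device is prepared at time zero and measured at time $t$, and nothing is done to it in between.

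## III. Main results

The quantity $\kappa=N\Gamma t$ sets the scale for the number of tunneling events. Below, $C$ and $c$ denote positive universal constants that may change from line to line, and $\sim$ means that the ratio tends to one.

**Theorem.** *Let $N\ge1$, $0<N\Gamma\le1$ and $t\ge1$. Then*

$$
c\,\Phi\le\mathcal F^*\le C\,\Phi,\qquad \Phi=\min\Big\{Nt,\ \kappa+\frac{\kappa^2}{\ln^2(2+\kappa)}\Big\}.
\tag{7}
$$

*Along any sequence of such parameters,*

$$
\mathcal F^*\sim
\begin{cases}
\dfrac{4}{27}\,\kappa & \text{(i) if } \kappa\to0 \text{ and } t\to\infty,\\[2mm]
\dfrac{\kappa^2}{\pi^2\ln^2\kappa} & \text{(ii) if } \kappa\to\infty \text{ and } \kappa^2/(Nt\ln^2\kappa)\to0,\\[2mm]
\dfrac{Nt}{2\pi} & \text{(iii) if } \kappa\to\infty \text{ and } \kappa^2/(Nt\ln^2\kappa)\to\infty.
\end{cases}
\tag{8}
$$

*In cases (ii) and (iii), coherent time averaging attains the optimum asymptotically.*

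Case (iii) includes the limit $t\to\infty$ at fixed $N$ and $\Gamma$. In ordinary units it reads $\mathcal F^*\sim Nk_{\rm B}Tt/h$. Case (ii) shows that quadratic scaling, in both $t$ and $N$, is possible up to a squared logarithm, and that no strategy removes this logarithm.

Two upper bounds enter the proof. The first expresses what the leads can supply.

**Proposition 1.** *For all $N$, $\Gamma$ and $t$, we have $\mathcal F^*\le Nt/2\pi$.*

This is a finite-time version, for arbitrary devices, of the rate in [11]. The second bound expresses what can pass through the contacts. It involves the Kramers–Kronig partner of $v/2$,

$$
\ell(\omega)=\int_0^\infty q(r)\sin(\omega r)\,dr=\frac1{2\pi\omega}+O(\omega^{-2}),\qquad |\omega|\to\infty .
\tag{9}
$$

**Proposition 2.** *Let $g$ be a Schwartz function such that $2\operatorname{Re}\hat g=v$ and $|\hat g|^2/v$ is bounded and integrable. For all $N$, $\Gamma$ and $t$,*

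$$
\sqrt{\mathcal F^*}\le2\Big[\kappa\sup_\omega\frac{|\hat g|^2}{\min(f,1-f)}+32N\Gamma\kappa\,\|g\|_1\|rg\|_1\Big]^{1/2}+2\kappa\sup_\omega|\operatorname{Im}\hat g-\ell| .
\tag{10}
$$

The free function $\operatorname{Im}\hat g$ is an instance of the freedom to choose a purification, a standard tool in quantum metrology [15,16]. The first term in (10) has the form of the Fisher information of a jump process. The second accounts for the memory of the leads, and the last bounds a coherently accumulated phase. Removing the last term would require $\operatorname{Im}\hat g=\ell$. This choice makes the first term infinite, because $\ell$ decays algebraically and $f$ decays exponentially. Cutting off $\ell$ at $|\omega|\simeq\ln\kappa$ produces the logarithm in (8).

The optimal strategy exploits the same mismatch, as the following heuristic shows. An empty level at a large energy $\varepsilon$ is filled at a rate $\Gamma e^{-\varepsilon}$. Virtual tunneling, on the other hand, shifts the energy of the empty state by a signal-dependent amount $-x\Gamma\ell(\varepsilon)\simeq-x\Gamma/2\pi\varepsilon$. This is the Lamb shift mechanism of [7]. A filled level at $-\varepsilon$ has the opposite shift. A qubit that controls which of these two situations the $N$ levels are in acquires the phase $x\kappa/\pi\varepsilon$. Real transitions are unlikely to disturb it once $\varepsilon$ exceeds $\ln\kappa$. Appendices C and D make this argument exact.

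## IV. Markovian approximation schemes

For the rates (6) and long times, the results of [3] correspond to the Fisher informations

$$
\mathcal F_{\rm avg}=\tfrac12\alpha(1-\alpha)\kappa,\qquad \mathcal F_{\rm traj}=(4\alpha^2-4\alpha+2)\,\mathcal F_{\rm avg}.
\tag{11}
$$

The first belongs to time averaging and to the linear noise approximation, and the second to the jump trajectory. The information loss found in [3] equals half the logarithm of their ratio, and we use the same measure.

To be generous to the rate equation, allow it arbitrary feedback and resets. The Fisher information of a jump trajectory is the expected time integral of $\sum(\partial_xw)^2/w$, summed over the available transitions. Each level contributes $\Gamma v^2/f$ or $\Gamma v^2/(1-f)$. Since $\max f(1-f)^2=4/27$, every such protocol obtains at most

$$
\mathcal F_{\rm rate}=\tfrac4{27}\kappa .
\tag{12}
$$

Case (i) of the theorem confirms this limit when tunneling events are rare. Case (iii) gives the following.

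**Corollary.** *For fixed $N$ and $\Gamma$ with $0<N\Gamma\le1$,*

$$
\varDelta\mathcal I\equiv\lim_{t\to\infty}\frac12\ln\frac{\mathcal F^*}{\mathcal F_{\rm rate}}=\frac12\ln\frac{27\,k_{\rm B}T}{8\pi\hbar\Gamma}.
\tag{13}
$$

Like the loss found in [3], this one is independent of $N$. It is not bounded, however, and it diverges at weak coupling, where the rate equation describes the occupations best.

A simple calculation, which is not needed for the proofs, shows how the classical and quantum results fit together. For one level with $H=\varepsilon Y$, let $\tau(\omega)=\Gamma/[(\omega-\varepsilon)^2+\Gamma^2/4]$. In equilibrium, Wick's theorem gives $\int v\tau\,d\omega/2\pi$ for the response of the occupation and $\int v\tau^2d\omega/2\pi$ for its zero-frequency noise. The squared signal-to-noise ratio of the time average thus grows at the rate

$$
\frac1{2\pi}\frac{(\int v\tau\,d\omega)^2}{\int v\tau^2d\omega}=\frac{k_{\rm B}T}{2e^2R_q},
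\tag{14}
$$

where $R_q$ is the charge relaxation resistance of Büttiker, Thomas and Prêtre [17]. For $\Gamma\to0$ at fixed $\varepsilon$, Eq. (14) reproduces $\mathcal F_{\rm avg}/t$. For $\varepsilon\to\infty$ at fixed $\Gamma$, it tends to $1/2\pi$. The universal value $R_q=h/2e^2$ is therefore the one at which time averaging saturates Proposition 1.

## V. Conclusion

For levels weakly coupled to noninteracting wide-band leads, we have found the optimal Fisher information up to constant factors at all times beyond $\hbar/k_{\rm B}T$, and exactly in three asymptotic regimes. Within the rate equation, time averaging can only lose information relative to counting jumps. In the underlying dynamics, coherent time averaging is optimal for long measurements, and the jumps carry a vanishing fraction of the available information as $\Gamma\to0$.

These are local limits for an ideal device. The optimal strategies need a pointer that stays coherent throughout the measurement, and detunings that grow with its duration. It remains open how much of the gain survives a given pointer noise or a finite bandwidth. The exact crossover functions between the regimes are also unknown. Temperature signals and interacting leads are natural next cases.

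## Appendix A: Response versus fluctuations

### 1. Causality

In this subsection, brackets denote the anticommutator if both entries are odd, and the commutator otherwise. Every device operator obeys the input–output relation (cf. [13])

$$
[b_i(\varphi),O(s)]=\sqrt\Gamma\int_0^s\bar\varphi(u)\,[d_i(u),O(s)]\,du ,
\tag{A1}
$$

together with its adjoint.

For $H=0$ and $O=d_j,d_j^\dagger$, this follows from (3) and $\{d_i^0(u),d_j^0(s)^\dagger\}=\delta_{ij}e^{-\Gamma|s-u|/2}$. The Leibniz rule extends it to all $O^0(s)$. For general $H$, put $V(s,u)=V(s)V(u)^\dagger$. Inserting the free relation for $H^0$ into Duhamel's formula gives

$$
[b_i(\varphi),V(s)]=\sqrt\Gamma\int_0^s\bar\varphi(u)\,[d_i^0(u),V(s,u)]\,V(u)\,du ,
$$

and likewise for $V(s)^\dagger$. Applying the Leibniz rule to $V^\dagger O^0V$ yields (A1).

### 2. Response kernel

From now on $X$ stands for $X(t)$. Define self-adjoint operators $\Xi_i$ on $L^2(\mathbb R)$ by

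$$
\langle\psi,\Xi_i\varphi\rangle=\big\langle\{[b_i(\psi),X],b_i^\dagger(\varphi)\}\big\rangle=\big\langle\{b_i(\psi),[X,b_i^\dagger(\varphi)]\}\big\rangle .
\tag{A2}
$$

Their kernels are bounded and supported in $[0,t]^2$, and

$$
\partial_x\langle X\rangle_x=\sum_i\iint q(u-s)\,\Xi_i(s,u)\,ds\,du .
\tag{A3}
$$

For a polynomial in the fields, (A3) is Wick's theorem, because the derivative acts on one contraction at a time. The term of order $n$ in the Dyson series of $X$ is an integral of such polynomials. This term and its kernels are bounded by $(n+1)^2a^{n+1}/n!$, where $a$ depends on the strategy, the observable and the parameters, but not on $x$. The series can therefore be differentiated term by term.

### 3. Vacuum representation

We represent (2) by two fermionic fields $c_i$ and $a_i$ in their vacuum [18],

$$
b_i^\dagger(\varphi)=c_i^\dagger\big(\sqrt{1-f}\,\varphi\big)+a_i\big(\overline{\sqrt f\varphi}\big).
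\tag{A4}
$$

After purifying the initial device state, all averages are taken in one vector $\Omega$ that is annihilated by the $c_i$ and $a_i$. Let $\mathcal A$ be the algebra generated by the device and the $b_i$. Inside graded commutators with elements of $\mathcal A$, we may substitute

$$
c_i^\dagger(\varphi)\leftrightarrow b_i^\dagger\big(\sqrt{1-f}\,\varphi\big),\qquad a_i^\dagger(\bar\varphi)\leftrightarrow b_i\big(\sqrt f\varphi\big),
\tag{A5}
$$

and likewise for the adjoints. Indeed, both sides have the same graded commutators with the generators of $\mathcal A$.

### 4. Proof of Proposition 1

By (A2) and (A5),

$$
\big\langle Xc_i^\dagger(\varphi)a_i^\dagger(\bar\psi)\big\rangle=\big\langle\psi,\sqrt f\,\Xi_i\sqrt{1-f}\,\varphi\big\rangle .
$$

Let $\varphi$ and $\psi$ run through an orthonormal basis. The vectors $c_i^\dagger(\varphi)a_i^\dagger(\bar\psi)\Omega$ are then orthonormal and orthogonal to $\Omega$. For a kernel $K$, write $\hat K(\omega,\omega')=\iint e^{i\omega s-i\omega'u}K(s,u)\,ds\,du$. Bessel's inequality and the self-adjointness of $\Xi_i$ give

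$$
\sum_i\iint\rho\,|\hat\Xi_i|^2\frac{d\omega\,d\omega'}{(2\pi)^2}\le\operatorname{Var}X,
\tag{A6}
$$

where $2\rho=f(\omega)[1-f(\omega')]+f(\omega')[1-f(\omega)]$.

Let $\chi$ be the indicator function of $[0,t]$. In (A3) we may replace $q$ by the kernel

$$
Q(s,u)=q(s-u)\int_0^1\chi\big(u+y(s-u)\big)\,dy ,
$$

since the two agree on $[0,t]^2$. With $\Delta=\omega-\omega'$, its Fourier transform is $\hat Q=\hat\chi(\Delta)[f(\omega')-f(\omega)]/\Delta$. Moreover,

$$
|f(\omega')-f(\omega)|=2\rho\tanh\frac{|\Delta|}2\le\rho|\Delta|,\qquad\int|f(\omega-\Delta)-f(\omega)|\,d\omega=|\Delta| .
$$

Hence

$$
\iint\frac{|\hat Q|^2}{\rho}\frac{d\omega\,d\omega'}{(2\pi)^2}\le\int|\hat\chi(\Delta)|^2\frac{d\Delta}{(2\pi)^2}=\frac t{2\pi}.
$$

The Cauchy–Schwarz inequality, with (A3) and (A6), now gives $(\partial_x\langle X\rangle_x)^2\le(Nt/2\pi)\operatorname{Var}X$. ∎

## Appendix B: Limit set by the tunnel contacts

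### 1. Proof of Proposition 2

The assumption $2\operatorname{Re}\hat g=v$ means $q(r)=g(r)+\bar g(-r)$. Put $g_s=g(\cdot-s)$. Equations (A1)–(A3) give

$$
\partial_x\langle X\rangle_x=2\sqrt\Gamma\,\operatorname{Re}\sum_i\int_0^t\big\langle\{[d_i(s),X],b_i^\dagger(g_s)\}\big\rangle\,ds .
\tag{B1}
$$

The functions $\gamma_s=(1-f)^{-1/2}g_s$ and $\gamma_s'=f^{-1/2}g_s$ are square integrable. Define

$$
\mu_{i,s}^\dagger=c_i^\dagger(\gamma_s)-a_i(\bar\gamma_s'),\qquad B=\sqrt\Gamma\sum_i\int_0^td_i(s)\,\mu_{i,s}^\dagger\,ds .
$$

By (A5), $\mu_{i,s}^\dagger$ commutes with the even elements of $\mathcal A$ and anticommutes with the odd ones. For odd $O\in\mathcal A$, we also have

$$
\langle\{O,b_i^\dagger(g_s)\}\rangle=\langle Oc_i^\dagger(\gamma_s)\rangle=\langle O\mu_{i,s}^\dagger\rangle .
$$

Thus (B1) equals $\langle[B-B^\dagger,X]\rangle$, which implies

$$
\sqrt{\mathcal F}\le2\|(B-B^\dagger)\Omega\| .
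\tag{B2}
$$

We move the creation operators to the left, using (A5) and (A1). The result is

$$
(B-B^\dagger)\Omega=-\sqrt\Gamma\,\Psi+(\Theta-\Theta^\dagger)\Omega ,
\tag{B3}
$$

where

$$
\Psi=\sum_i\int_0^t\big[c_i^\dagger(\gamma_s)d_i(s)-a_i^\dagger(\bar\gamma_s')d_i^\dagger(s)\big]\Omega\,ds,
$$

$$
\Theta=\Gamma\sum_i\iint_{0<u<s<t}g(u-s)\,\{d_i(s),d_i^\dagger(u)\}\,du\,ds .
$$

Both terms are controlled by one sum rule. For every strategy, the operators $D_i(\omega)=\int_0^te^{i\omega s}d_i(s)\,ds$ satisfy

$$
\{D_i,D_i^\dagger\}\ge0,\qquad\int\{D_i,D_i^\dagger\}\frac{d\omega}{2\pi}=t .
\tag{B4}
$$

The operator $\Theta-\Theta^\dagger$ has the same form as $\Theta$, with the integral extended to $[0,t]^2$ and $g$ replaced by $g-q\mathbf 1_{r>0}$. The Fourier transform of this function is $i(\operatorname{Im}\hat g-\ell)$. Therefore

$$
\|\Theta-\Theta^\dagger\|=\Gamma\Big\|\sum_i\int(\operatorname{Im}\hat g-\ell)\{D_i,D_i^\dagger\}\frac{d\omega}{2\pi}\Big\|\le\kappa\sup|\operatorname{Im}\hat g-\ell| .
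\tag{B5}
$$

In $\|\Psi\|^2$, we anticommute the explicit annihilation operator past the explicit creation operator. By (B4), the anticommutators contribute

$$
\sum_i\int|\hat g|^2\Big[\frac{\langle D_i^\dagger D_i\rangle}{1-f}+\frac{\langle D_iD_i^\dagger\rangle}{f}\Big]\frac{d\omega}{2\pi}\le Nt\sup\frac{|\hat g|^2}{\min(f,1-f)} .
\tag{B6}
$$

For each $i,j,s,u$, four exchange terms remain, as in the isometry for Skorokhod integrals. One of them is

$$
-\big\langle c_j(\gamma_u)d_i(s)\Omega,\ c_i(\gamma_s)d_j(u)\Omega\big\rangle .
$$

The other three have $a$ in place of $c$, and $d^\dagger$ in place of $d$, in the corresponding positions. Let $G(r)=\int_{-\infty}^r|g|$. By (A5) and (A1),

$$
\|c_j(\gamma_u)d_i(s)\Omega\|=\|\{b_j(g_u),d_i(s)\}\Omega\|\le2\sqrt\Gamma\,G(s-u),
$$

and the same bound holds in the other cases. All exchange terms together are thus at most

$$
16N^2\Gamma t\int G(r)G(-r)\,dr\le32N^2\Gamma t\,\|g\|_1\|rg\|_1 .
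\tag{B7}
$$

Inserting (B5)–(B7) into (B2) and (B3) proves (10). ∎

### 2. Upper bounds in the theorem

The choice $\hat g=v/2$ gives

$$
\sqrt{\mathcal F^*}\le\big[\tfrac4{27}\kappa+CN\Gamma\kappa\big]^{1/2}+C\kappa .
\tag{B8}
$$

Since $N\Gamma=\kappa/t$, this is the upper bound in case (i). It also gives $\mathcal F^*=O(\kappa)$ on any bounded range of $\kappa$.

For large $\kappa$, choose $\hat g=v/2+i\ell(\omega)\,\xi(|\omega|-L)$ with $L\ge1$. Here $\xi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

The functions $\ell,\ell',\ell''$ are square integrable. Hence $\|(1+r^2)g\|_2$ is bounded uniformly in $L$, and so are $\|g\|_1$ and $\|rg\|_1$. The first supremum in (10) is at most $Ce^L$. With (9) and $N\Gamma\le1$, we obtain

$$
\sqrt{\mathcal F^*}\le C\sqrt{\kappa e^L}+\frac\kappa{\pi L}\Big(1+\frac CL\Big).
\tag{B9}
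$$

For $L=\ln\kappa-4\ln\ln\kappa$, the right-hand side is $[1+o(1)]\,\kappa/(\pi\ln\kappa)$ as $\kappa\to\infty$, uniformly in the other parameters. Together with Proposition 1, this proves all upper bounds in (7) and (8).

## Appendix C: Generating function of the time average

We assume $N\Gamma\le1\le t$. Give each level $d_i$ an idle partner $d_i'$ in the memory, and let $\Sigma$ swap every level with its partner. In the *reference state*, all $d_i$ are empty and all $d_i'$ are filled. Write $V_\varepsilon$ for $V(t)$ with $H=\varepsilon Y$. For $\varepsilon\ge2$, we consider two kinds of overlap in the reference state:

$$
Z(x)=\langle V_\varepsilon^\dagger V_{\varepsilon'}\rangle_x\quad(\varepsilon'>\varepsilon),\qquad Z(x)=\langle V_\varepsilon^\dagger\,\Sigma^0(t)V_{\varepsilon'}\Sigma\rangle_x\quad(\varepsilon'=-\varepsilon).
\tag{C1}
$$

**Lemma.** *There is a universal constant $C_0$ such that the following holds in both cases. Put*

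$$
\vartheta=\frac\Gamma\varepsilon-\frac\Gamma{\varepsilon'},\qquad\zeta=\frac{N\Gamma}\varepsilon+\kappa e^{-\varepsilon}+\frac{N\Gamma^2t}{\varepsilon^4},\qquad\nu=\vartheta\sqrt{\frac{Nt}{2\pi}}+C_0\sqrt\zeta .
$$

*If $\nu^2\le1/2$, then*

$$
|Z(0)|^2\ge1-\nu^2,\qquad\Big|\partial_x\ln Z+\frac{i\vartheta Nt}{2\pi}\Big|\le C\,\frac\kappa\varepsilon\Big(\frac1\varepsilon+\frac1t\Big).
\tag{C2}
$$

### 1. One-particle estimates

Consider one level and put $\lambda=\Gamma/2+i\varepsilon$. The map from $(d,b)$ to $d(t)$ and the outgoing field $b(s)-\sqrt\Gamma\,\chi(s)d(s)$ is the unitary

$$
U_\varepsilon=\begin{pmatrix}e^{-\lambda t}&\langle\eta_t|\\-|\eta_0\rangle&1-K\end{pmatrix}.
$$

Here $\eta_0(s)=\sqrt\Gamma e^{-\lambda s}\chi(s)$ and $\eta_t(s)=\bar\eta_0(t-s)$, and $K(s,u)=\Gamma e^{-\lambda(s-u)}\mathbf 1_{0<u<s<t}$. For operators, $\|\cdot\|_2$ denotes the Hilbert–Schmidt norm. Direct integration gives

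$$
\|\eta_0\|^2=1-e^{-\Gamma t},\qquad|\hat\eta_t|^2=|\hat\eta_0|^2\le\frac{4\Gamma}{(\varepsilon-\omega)^2},\qquad\|K\|_2^2\le\Gamma t,
\tag{C3}
$$

$$
\hat K(\omega,\omega')=m(\omega')\Big[\hat\chi(\omega-\omega')-\frac{\hat\eta_0(\omega)}{\sqrt\Gamma}\Big],\qquad m(\omega)=\frac\Gamma{\lambda-i\omega}.
\tag{C4}
$$

We split frequency integrals at $\varepsilon-1$. Above this point we use $v\le f\le e^{1-\varepsilon}$. Below it we use

$$
\int_{-\infty}^{\varepsilon-1}\frac{f\,d\omega}{(\varepsilon-\omega)^2}\le\frac C\varepsilon,\qquad\int_{-\infty}^{\varepsilon-1}\frac{v\,(1+|\omega|)^2\,d\omega}{(\varepsilon-\omega)^2}\le\frac C{\varepsilon^2}.
\tag{C5}
$$

Equations (C3) and (C5) immediately give

$$
\|\sqrt f\eta_0\|^2=\|\sqrt f\eta_t\|^2\le C\zeta/N .
\tag{C6}
$$

Next, let $\sigma$ be either $\sqrt f$ or $1-\sqrt{1-f}$. Then $0\le\sigma\le\sqrt f$, and

$$
|\sigma(\omega)-\sigma(\omega')|^2\le f(\omega')\min\{1,(\omega-\omega')^2\}\qquad\text{for }\omega'<\omega .
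$$

Since $K(s,u)=K(t-u,t-s)$, the modulus $|\hat K|$ is symmetric in its arguments. To estimate $\|[\sigma,K]\|_2^2$, it therefore suffices to integrate over $\omega'<\omega$. The region $\omega'>\varepsilon-1$ contributes at most $C\Gamma te^{-\varepsilon}$. In the remaining region we insert (C4) and use $|\hat\chi(\Delta)|\le2/|\Delta|$. The integral over $\omega$ is then at most $Cf(\omega')|m(\omega')|^2(1+1/\Gamma)$. By (C5),

$$
\|[\sigma,K]\|_2^2\le C\zeta/N .
\tag{C7}
$$

Finally, we claim that

$$
\big\|(K+i\Gamma\chi/\varepsilon)\sqrt v\,\big\|_2^2\le C\zeta/N .
\tag{C8}
$$

The region $\omega'>\varepsilon-1$ again contributes at most $C\Gamma te^{-\varepsilon}$. For $\omega'<\varepsilon-1$, we have

$$
\Big|m(\omega')+\frac{i\Gamma}\varepsilon\Big|\le\frac{\Gamma(1+|\omega'|)}{\varepsilon(\varepsilon-\omega')} .
$$

By (C4) and (C5), the terms containing $\hat\chi$ then contribute at most $C\Gamma^2t/\varepsilon^4$. The term containing $\hat\eta_0$ contributes at most $C\Gamma/\varepsilon$. This proves (C8).

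### 2. Proof of the lemma

We now take direct sums over the $N$ channels, which multiplies traces and squared Hilbert–Schmidt norms by $N$. Let $U=U_\varepsilon$ act on the levels and leads. Let $U'=U_{\varepsilon'}$ act on the levels and leads in the first case of (C1), and on the partners and leads in the second.

The operator averaged in (C1) is the second quantization of $W=U^\dagger U'$. It is built from finite-rank one-particle Hamiltonians and swaps, so $W-1$ is of trace class. The determinant formula for Gaussian fermionic states [19,20] gives

$$
Z(x)=\det[1+\Lambda_x(W-1)],\qquad\Lambda_x=0\oplus1\oplus f(\omega-x).
\tag{C9}
$$

The three blocks refer to levels, partners and leads. We write $\Lambda=\Lambda_0$ and extend $v$ and $\chi$ by zero to the first two blocks. Then $\partial_x\Lambda_x=\Lambda(1-\Lambda)=v$.

Complex conjugation in the time domain exchanges $\varepsilon$ with $-\varepsilon$ and $f$ with $1-f$. Equations (C6)–(C8) therefore imply

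$$
\|[\sqrt{1-\Lambda},U]\|_2+\|(U-1-i\Gamma\chi/\varepsilon)\sqrt v\|_2\le C\sqrt\zeta ,
\tag{C10}
$$

and the same for $U'$ with $\varepsilon'$ in place of $\varepsilon$. For an empty mode we have used $\sigma=1-\sqrt{1-f}$, and for a filled mode $\sigma=\sqrt f$.

Put $M=1+\sqrt\Lambda(W-1)\sqrt\Lambda$ and $R=\sqrt{1-\Lambda}\,(W-1)\sqrt\Lambda$. Then $Z(0)=\det M$, and the unitarity of $W$ gives $M^\dagger M=1-R^\dagger R$. Since $\|\chi\sqrt v\|_2^2=Nt/2\pi$, Eq. (C10) yields

$$
\|R\|_2\le\|[\sqrt{1-\Lambda},W]\|_2+\|(U'-U)\sqrt v\|_2\le\nu
$$

for a suitable $C_0$. Hence $|Z(0)|^2\ge1-\nu^2$ and $\|M^{-1}\|\le\sqrt2$.

Differentiating (C9) gives

$$
\partial_x\ln Z=\operatorname{tr}[v(W-1)]-\operatorname{tr}\big[v(W-1)\sqrt\Lambda M^{-1}\sqrt\Lambda(W-1)\big].
$$

For any unitary $O$, we have $\|\sqrt v(O-1)\|_2=\|(O-1)\sqrt v\|_2$. By (C10), the square of this norm is $O(N\Gamma^2t/\varepsilon^2+\zeta)$ for each of $U$, $U'$ and $W$. This bounds the second trace. It also bounds the contribution to the first trace of the last term in

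$$
W-1=(U^\dagger-1)+(U'-1)+(U^\dagger-1)(U'-1).
$$

For the other two terms, two integrations by parts and $q(0)=1/2\pi$ give

$$
\operatorname{tr}\big[\sqrt v(U-1)\sqrt v\big]=-N\Gamma\int_0^t(t-r)e^{-\lambda r}q(r)\,dr=\frac{i\kappa}{2\pi\varepsilon}+O\Big(\frac\kappa{\varepsilon^2}\Big),
$$

and likewise for $U'$. Altogether,

$$
\partial_x\ln Z=-\frac{i\vartheta Nt}{2\pi}+O\Big(\frac\kappa{\varepsilon^2}+\zeta\Big).
$$

Since $\zeta\le\kappa/\varepsilon t+C\kappa/\varepsilon^2$, this proves (C2). ∎

## Appendix D: Optimal strategies

### 1. Few tunneling events

Start with empty levels, take $H=\varepsilon Y$, and measure $Y$. Each level is occupied independently with probability $\langle\eta_t,f(\omega-x)\eta_t\rangle$, so

$$
\mathcal F\ge N\frac{\langle\eta_t,v\eta_t\rangle^2}{\langle\eta_t,f\eta_t\rangle}.
\tag{D1}
$$

In case (i), we have $N\|\eta_t\|^2\sim\kappa$, and by (C3) the normalized spectrum of $\eta_t$ concentrates at $\varepsilon$. The choice $\varepsilon=\ln2$ gives $\mathcal F\ge[4/27-o(1)]\kappa$.

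For a uniform bound, take $\varepsilon=0$. Then $\eta_t$ is positive on $[0,t]$ and varies by at most a factor $\sqrt e$ over a unit interval. Since $q>0$ and $t\ge1$, we get $\langle\eta_t,v\eta_t\rangle\ge c\|\eta_t\|^2$. Hence $\mathcal F\ge cN(1-e^{-\Gamma t})$, which proves the lower bound in (7) on any bounded range of $\kappa$.

### 2. Time averaging with a qubit

Let $\hat\varepsilon$ have the eigenvalues $\pm\varepsilon$, with eigenvectors $|\pm\rangle$. Prepare $(|+\rangle|{\rm ref}\rangle+|-\rangle\Sigma|{\rm ref}\rangle)/\sqrt2$, and measure

$$
X=e^{i\phi}|+\rangle\langle-|\,\Sigma+\text{h.c.}
$$

Then $\|X\|=1$ and $\langle X(t)\rangle_x=\operatorname{Re}[e^{i\phi}Z(x)]$, where $Z$ is the second overlap in (C1). A suitable $\phi$ gives $\mathcal F\ge|\partial_xZ|^2$. With $\vartheta=2\Gamma/\varepsilon$, the lemma yields

$$
\sqrt{\mathcal F}\ge\sqrt{1-\nu^2}\;\frac\kappa{\pi\varepsilon}\Big[1-\frac C\varepsilon-\frac Ct\Big]\qquad\text{if }\nu^2\le\tfrac12 ,
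\tag{D2}
$$

where

$$
\nu^2\le C\Big[\frac{\kappa^2}{Nt\,\varepsilon^2}+\frac1\varepsilon+\kappa e^{-\varepsilon}\Big].
$$

Note that $t\ge\kappa$. In case (ii), the choice $\varepsilon=\ln\kappa+\ln\ln\kappa$ makes $\nu\to0$. It gives $\mathcal F\ge[1-o(1)]\,\kappa^2/(\pi^2\ln^2\kappa)$.

For a uniform bound, let $A$ be a sufficiently large universal constant. For $\kappa\ge A$, take $\varepsilon=\max\{A+\ln\kappa,\ A\kappa/\sqrt{Nt}\}$. Then (D2) gives $\mathcal F\ge c\kappa^2/\varepsilon^2\ge c\,\Phi$. This completes the proof of (7).

### 3. Time averaging with a larger pointer

For case (iii) we use a sine state, as in phase estimation under collective dephasing [21]. Fix $J\ge3$ and $0<\delta<1/2$, and put $\vartheta=\delta\sqrt{2\pi/Nt}$. For $j=0,\dots,J-1$, choose the eigenvalues of $\hat\varepsilon$ and the initial pointer amplitudes as

$$
\varepsilon_j=\frac\Gamma{(J-j)\vartheta},\qquad\psi_j=\sqrt{\frac2J}\,\sin\frac{\pi j}J .
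$$

The levels start empty. For $j\le J-2$, let $Z_j$ be the first overlap in (C1) for the pair $\varepsilon_j,\varepsilon_{j+1}$. All these pairs have the same $\vartheta$.

Define the unitary shift

$$
S=\sum_je^{i\phi_j}|j\rangle\langle j+1\bmod J| ,
$$

with $\phi_j=-\arg Z_j(0)$ and $\phi_{J-1}=0$, and measure $X=(S-S^\dagger)/2i$. Since $\psi_0=0$ and $X^2\le2-S-S^\dagger$,

$$
\partial_x\langle X\rangle_x=\sum_{j=0}^{J-2}\psi_j\psi_{j+1}|Z_j(0)|\operatorname{Im}\partial_x\ln Z_j,\qquad\operatorname{Var}X\le2-2\sum_{j=0}^{J-2}\psi_j\psi_{j+1}|Z_j(0)| .
$$

In case (iii), we have $\varepsilon_j/\ln\kappa\to\infty$ and $N\Gamma^2t/\varepsilon_j^2\le2\pi J^2\delta^2$. Hence $\zeta\to0$ and $\nu\to\delta$ for every pair. Also $\kappa/\varepsilon_j\le J\vartheta Nt$, so the lemma gives

$$
\operatorname{Im}\partial_x\ln Z_j\sim-\delta\sqrt{Nt/2\pi}.
$$

Using $\sum_j\psi_j\psi_{j+1}=\cos(\pi/J)$, we obtain

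$$
\liminf\frac{2\pi\mathcal F}{Nt}\ge\frac{\delta^2y^2}{2(1-y)},\qquad y=\sqrt{1-\delta^2}\,\cos\frac\pi J .
$$

The right-hand side tends to one if we let $J\to\infty$ and then $\delta\to0$. This matches Proposition 1 and completes the proof of the theorem. ∎
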